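# Instance-Optimal Edge Push for Deterministic Personalized PageRank Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

EdgePush approximates Personalized PageRank (PPR) on a weighted undirected graph by pushing along single edges. Its thresholds are fixed in advance and tuned for a random source. We ask how many edges a given query really has to read. We study always-correct (deterministic or Las Vegas) algorithms in a model where the size of the graph is unknown and an unread edge shows only a short label, which is enough to run EdgePush.

We propose *TallyPush*, which raises a node's edge thresholds in proportion to the work already spent at that node. On every graph and source, it meets the Andersen–Chung–Lang residual guarantee with tolerance $r$, using at most 8 times the accesses that any always-correct algorithm needs for tolerance $r/8$. A companion algorithm gives a similar result for $\ell_1$-error. The constants do not depend on the teleport probability $\alpha$. For normalized additive error, the comparison is with tolerance $\alpha r/16$, and we prove that the factor $\alpha$ is necessary. After near-linear preprocessing, the running times exceed the access bounds by a factor $\tilde O(1/\alpha)$.

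We also obtain two tight bounds for always-correct algorithms in this model. If all weighted degrees are at least 1 and $\alpha\le 1/2$, the worst-case number of accesses is $\Theta(1/r^2)$, independent of the graph size and of $\alpha$. Moreover, the factor $1/\alpha$ in the EdgePush bound for normalized additive error cannot be reduced.

## 1 Introduction

The PPR value $\pi(v)$ is the probability that a random walk from a source $s$, which stops with probability $\alpha$ before each step, stops at $v$. The standard way to approximate it locally is LocalPush [2], whose weighted version is used in motif-based clustering [3]. One push scans a whole adjacency list, however little weight most of the list carries.

Wang, Wei, Gan, Yuan, Du and Wen [1] introduced EdgePush, which gives each edge its own threshold. With thresholds based on the square roots of the weights $A_{uv}$, and a source drawn by weighted degree, it reaches normalized additive error $r$ with $O(\Phi/(\alpha r))$ expected pushes, where
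$$\Phi=\frac1{\|A\|_1}\sum_v\frac{\big(\sum_u\sqrt{A_{uv}}\big)^2}{d(v)} .$$
These thresholds minimize one upper bound on an average cost. This does not tell us which edges are needed for a particular query.

**What fixed thresholds miss.** Take the complete graph on $n$ nodes with weights $1/(n-1)$, and a small constant $r$. Each edge of the source carries mass about $1/n$, far below the tolerance, yet EdgePush pushes all of them. It is guarding against all neighbors of a node withholding that much mass at once. For this query only one neighbor does, but fixed thresholds cannot use that fact.

**Our contributions.** We compare against OPT, the fewest accesses that certify an answer on the given graph and source (Section 2.2). No always-correct algorithm can beat OPT, even one designed for that instance.

- **Self-tuning thresholds.** TallyPush adds a second error budget to the one used by EdgePush. It divides this budget among the active nodes in proportion to the number of edges each has opened.
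- **Instance optimality.** For the residual guarantee and for $\ell_1$-error, we characterize OPT and attain it, up to absolute constant factors in cost and tolerance (Theorems 1 and 3). For normalized additive error, a constant cost ratio requires a factor $\Theta(1/\alpha)$ in tolerance (Theorems 1 and 2).
- **A size-independent bound.** If all weighted degrees are at least 1, TallyPush makes $O(1/r^2)$ accesses, which is tight. On such graphs EdgePush can make $\Omega(n)$ accesses however its error budget is divided (Theorems 4 and 5).
- **A limit on acceleration.** On unweighted graphs, the factor $1/\alpha$ of LocalPush was recently reduced [4, 5, 6]. In contrast, no always-correct algorithm in our model improves on $\Phi/(\alpha r)$ as a function of these three parameters, when $r$ is small enough (Theorem 5).

**Table 1.** EdgePush bounds are averages over a degree-distributed source. Ours hold for every source.

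| Guarantee | EdgePush (pushes) | This paper (accesses) |
|---|---|---|
| residual error $r$ | $O(\Phi/(\alpha r))$ | $8\,\mathrm{OPT}_{\rm res}(r/8)$ |
| normalized additive error $r$ | $O(\Phi/(\alpha r))$ | $8\,\mathrm{OPT}_{\rm add}(\alpha r/16)$ |
| $\ell_1$-error $\varepsilon$ | $O\big((\sum_{u,v}\sqrt{A_{uv}})^2/(\alpha\varepsilon\lVert A\rVert_1)\big)$ | $18\,\mathrm{OPT}_1(\varepsilon/3)$ |

## 2 Preliminaries

**Notations.** The graph is simple and undirected, with $n$ nodes, $m$ edges, positive weights $A_{uv}$ and no isolated nodes. Let $d(v)=\sum_uA_{uv}$, $D=\mathrm{diag}(d)$ and $\mathrm{vol}(S)=\sum_{v\in S}d(v)$. The total volume is $\|A\|_1$. We write $\beta=1-\alpha$ and $(t)_+=\max(t,0)$. Operations and inequalities on vectors are entrywise.

Each edge yields two directed edges. The directed edge $e=\langle u,v\rangle$ has *tail* $u$, *head* $v$ and *influence* $w_e=A_{uv}/d(v)$.

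The PPR vector solves $\pi=\alpha\mathbf e_s+\beta AD^{-1}\pi$. Thus $x=D^{-1}\pi$ solves
$$x=b+\beta Wx,\qquad b=\alpha\mathbf e_s/d(s),\qquad (Wy)(v)=\sum_{e=\langle u,v\rangle}w_e\,y(u).\tag{1}$$
The rows of $W$ sum to 1, and $\sum_vd(v)x(v)=1$. Hence $x$ is largest at $s$, and $1/\|A\|_1\le x(s)\le1/d(s)$.

**Definition 1.** An estimate $\hat\pi=Dy$ has

- *residual error* $r$ if $y\ge0$ and $0\le b+\beta Wy-y\le\alpha r$;
- *normalized additive error* $r$ if $|x-y|\le r$;
- *$\ell_1$-error* $\varepsilon\in(0,1)$ if $\|\pi-\hat\pi\|_1\le\varepsilon$.

The first is the guarantee used for local clustering in [2]. It implies the second, because $x-y=(I-\beta W)^{-1}(b+\beta Wy-y)$.

### 2.1 The EdgePush Algorithm

EdgePush keeps a node income $q$, initially $\mathbf e_s$, and edge expenses $Q_{uv}$, initially zero. Whenever the residue $R_{uv}=\beta q(u)A_{uv}/d(u)-Q_{uv}$ reaches a positive threshold $\theta(u,v)$, it is added to $Q_{uv}$ and to $q(v)$. The output is $\alpha q$. For $y=\alpha D^{-1}q$,
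$$(b+\beta Wy-y)(v)=\frac{\alpha}{d(v)}\sum_uR_{uv}.\tag{2}$$
The output therefore has residual error $r$ if $\theta(u,v)=r\,d(v)\,p_{\langle u,v\rangle}$, where
$$p_e\ge0\qquad\text{and}\qquad\sum_{e\text{ into }v}p_e\le1\quad\text{for every }v.\tag{3}$$
We call numbers satisfying (3) *shares*. LocalPush corresponds to $p_e=w_e$. The choice in [1] is the *square-root shares* $p_{\langle u,v\rangle}=\sqrt{A_{uv}}/\sum_t\sqrt{A_{tv}}$. For $\ell_1$-error $\varepsilon$, EdgePush instead uses thresholds that sum to $\varepsilon$ over the whole graph.

### 2.2 The Access Model

An *input* is a weighted graph with ordered adjacency lists and arbitrary shares. Node names come from an infinite set, and $n$ is not given. Every directed edge has a *label*. It is $(w_e,p_e)$ for the first two guarantees, and the weight for $\ell_1$-error. An algorithm knows $s$, $\alpha$ and the tolerance. It pays one unit for each of the following *accesses*.

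- *Visit* a node, learning its degree and the labels of all its outgoing edges.
- *Open* a position in a list, learning the head and weight of that edge.
- *Test* a pair of nodes, learning whether they are adjacent and, if so, the weight and list positions of the edge. This also counts as opening the edge.
- *Write* one nonzero output entry.

Our algorithms use no pair tests, and their running times include the work of searching the labels. Arithmetic takes unit time.

**Definition 2.** A finite sequence of accesses, with their answers, is a *sound run* if its output meets the guarantee on every input consistent with those answers. For a given input and source, $\mathrm{OPT}_{\rm res}(r)$, $\mathrm{OPT}_{\rm add}(r)$ and $\mathrm{OPT}_1(\varepsilon)$ are the least costs of sound runs for the three guarantees. An algorithm is *always-correct* if it halts with probability 1 and all its completed runs are sound.

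The empty run is never sound, so each OPT is at least 1. A sound run may rely on (3), but may not assume that the shares follow a particular formula. Indexes that store further information, such as precomputed PPR vectors, are outside the model.

## 3 Related Work

**Faster node push.** On unweighted graphs, LocalPush takes $O(1/(\alpha r))$ time and makes $O(1/r)$ queries, and the query bound is worst-case optimal [2, 4]. Cui, Wei and Yang [4] reduce the time to $\tilde O(1/(\sqrt\alpha\,r))$, and Zhou [5] does so deterministically. Li, Xu, Yang and Zhou [6] obtain expected work $r^{-1-o(1)}$ with idealized linear solves. These bounds pay for the full adjacency lists of the active nodes. We study how much of those lists can be skipped.

**Instance optimality.** The notion is due to Fagin, Lotem and Naor [7], who also study how far sorted lists must be read. Thorup and Wang [8] and Bertram et al. [9] prove instance optimality, up to polylogarithmic factors, for randomized estimation of one PageRank or PPR value with constant $\alpha$. We share with [9] the assumption that $n$ is unknown, and our lower bounds use the standard method of rewiring unread edges. Holding the competitor to a stricter requirement goes back to Sleator and Tarjan [10]. We know of no earlier instance-optimal bound for single-source PPR at the granularity of edges.

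**Algorithms that may fail.** Randomized push [11] and adaptive bidirectional estimation [12] can read fewer edges by allowing a small failure probability. Our lower bounds do not apply to them.

**Ideas that we reuse.** Retaining a fixed residue at each active node is the mechanism of $\ell_1$-regularized PageRank [13], and it controls the support in [4, 6]. Moving error budget toward costly sources appears in the adaptive filters of Olston, Jiang and Widom [14]. Gradually lowering a push threshold is used in [15].

## 4 Edge Push with Self-Tuning Thresholds

**An overview.** The residual at $v$ is the total mass withheld on edges into $v$. Shares divide an error budget among those edges. We divide a second budget among the active *tails*. A tail has at most one edge into any given head, so one such division is valid for all heads at once. We can therefore change it during the query without knowing where the unread edges lead.

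### 4.1 A Primitive Operation: Opening an Edge

Let $a_e=\max(w_e,p_e)$. Then $0<a_e\le1$, and the values $a_e$ on edges into any node sum to at most 2. Given an estimate $y$, the *score* of $e=\langle u,v\rangle$ is
$$\sigma_e(y)=\Big(\frac{\beta w_e\,y(u)}{\alpha r}-2a_e\Big)_+ .\tag{4}$$
It measures the flow on $e$ that the first budget does not cover.

A node $u$ is *active* if $y(u)>0$. Its *tally* $k_u$ is one plus the number of directed edges opened from it. Let $N$ be the sum of the tallies of the active nodes. An unopened edge $e$ with active tail $u$ is *eligible* if
$$\sigma_e(y)>2k_u/N.\tag{5}$$

### 4.2 The TallyPush Algorithm

For a set $F$ of directed edges, $W_F$ denotes $W$ with only the terms of $F$ retained.

> **Algorithm 1: TallyPush with parameter $r$**
>
> 1. Visit $s$. Set $y_0=0$, $F=\emptyset$, $L_0=\lceil\alpha^{-1}\ln(1+\frac1{r\,d(s)})\rceil$ and $L=\lceil8/\alpha\rceil$.
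> 2. For $i=0,\dots,L_0+L-1$:
>    - Visit the nodes that are newly active in $y_i$.
>    - While some edge is eligible for $y_i$, open it, add it to $F$, and update the tallies and $N$.
>    - Set $y_{i+1}=(b+\beta W_Fy_i-\alpha r)_+$.
> 3. Return $D\bar y$, where $\bar y$ is the average of $y_{L_0},\dots,y_{L_0+L-1}$.

The averaging lets us bound the residual without losing a factor $1/\alpha$.

### 4.3 Finding an Eligible Edge

The best score at a node maximizes a linear function over the points $(w_e,a_e)$ of its unopened edges. We store these points in the structure of Overmars and van Leeuwen [16], which supports insertions, deletions and such queries in $O(\log^2n)$ time each. Building all the structures takes $O(m\log^2n)$ time and does not depend on $s$, $r$ or $\alpha$.

In each round, a heap orders the active nodes by best score divided by tally. We compare its top with $2/N$. Opened edges are deleted from their structures and restored after the query. The running time is
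$$O\Big((N+1)\,\alpha^{-1}\log\big(2+\tfrac1{r\,d(s)}\big)\log^2n\Big),\tag{6}$$
where $N$ takes its final value.

### 4.4 The TollPush Algorithm

For $\ell_1$-error, each edge keeps a toll $\theta$ out of its total flow. Define
$$f_{\langle u,v\rangle}(q)=\frac{\beta q(u)A_{uv}}{d(u)},\qquad U_\theta(q)(v)=\mathbf e_s(v)+\sum_{e\text{ into }v}\big(f_e(q)-\theta\big)_+ .$$

> **Algorithm 2: TollPush with parameter $\varepsilon$**
>
> For $\theta=\varepsilon,\varepsilon/2,\varepsilon/4,\dots$:
>
> 1. Starting from $q=0$, apply $U_\theta$ a total of $\lceil\alpha^{-1}\ln(1/\varepsilon)\rceil$ times. Visit a node when its income first becomes positive. Open an edge when its flow first exceeds $\theta$.
> 2. If $\alpha\|q\|_1\ge1-3\varepsilon$, return $\alpha q$.

With lists sorted by weight, each application scans only a prefix of each reached node's list.

## 5 Theoretical Analysis

This section states the results. The proofs are in the appendix.

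### 5.1 Analysis of TallyPush

The map $T_r(y)=(b+\beta Wy-\alpha r)_+$ is monotone and is a $\beta$-contraction in the maximum norm. Let $z_r$ be its fixed point, and let $S_r$ be the support of $z_r$. This is the degree-normalized $\ell_1$-regularized PageRank vector [13]. We need the following standard properties.

**Lemma 1.**

(a) If $y\ge0$ and $T_r(y)\le y$, then $z_r\le y$. This applies whenever $Dy$ has residual error $r$.

(b) $z_r\le(x-\alpha r)_+$.

(c) $\displaystyle r\,\mathrm{vol}(S_r)+\frac\beta\alpha\sum_{u\in S_r,\;v\notin S_r}A_{uv}z_r(u)\le1$.

**Definition 3.** A set $F$ of directed edges is *sufficient* for $r$ if
$$\sum_u\ \max\{\sigma_e(z_r):e\notin F\text{ has tail }u\}\le1,$$
where an empty maximum is 0. Let $C(r)=|S_r|+\min\{|F|:F\text{ is sufficient for }r\}$.

Each node is charged only for its worst unread edge, however many edges it leaves unread.

**Lemma 2 (Error).** TallyPush with parameter $r$ has residual error $8r$.

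**Lemma 3 (Cost).** TallyPush with parameter $r$ ends with $N\le2C(r)$. It makes at most $\max(1,4C(r))$ accesses.

### 5.2 A Matching Lower Bound

Unread edges of different nodes might all lead to one unseen node. A sound run must therefore rule out a large error at such a node.

**Lemma 4.** For every input and source,
$$\mathrm{OPT}_{\rm res}(r)\ge\tfrac12C(r)\qquad\text{and}\qquad\mathrm{OPT}_{\rm add}(r)\ge\tfrac12C(2r/\alpha).$$

Lemmas 2–4 together give our main result.

**Theorem 1.** For every input, source, $\alpha\in(0,1)$ and $r>0$, TallyPush with parameter $r/8$ has residual error $r$, and hence normalized additive error $r$. Its number of accesses is at most
$$8\min\big\{\mathrm{OPT}_{\rm res}(r/8),\ \mathrm{OPT}_{\rm add}(\alpha r/16)\big\}.$$

The factor $\alpha$ in the second term is necessary.

**Theorem 2.** Let $3\alpha\le r\le1/300$. For every always-correct algorithm with normalized additive error $1/300$, there is an instance with $\mathrm{OPT}_{\rm add}(r)=O(1)$ on which its expected cost is $\Omega(r/\alpha)$.

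Taking $r=1/(300\lambda)$ shows that an algorithm allowed $\lambda\ge1$ times the competitor's error has cost ratio $\Omega(1/(\lambda\alpha))$.

### 5.3 Analysis of TollPush

Let $\mathrm{esc}(F)$ be the probability that the walk from $s$ traverses a directed edge outside $F$ before it stops. Let $K(\varepsilon)=\min\{|F|:\mathrm{esc}(F)\le\varepsilon\}$.

**Theorem 3.** For every input, source and $\alpha$, TollPush with parameter $\varepsilon$ satisfies $\|\pi-\hat\pi\|_1\le3\varepsilon$. Its number of accesses is at most
$$9K(\varepsilon)+5\le18\,\mathrm{OPT}_1(\varepsilon).$$
Its running time is $O\big((K(\varepsilon)+1)\,\alpha^{-1}\log(2/\varepsilon)\log^2n\big)$.

### 5.4 Comparison to the EdgePush Algorithm

**Corollary 1.** Suppose EdgePush makes $J$ pushes on an instance, with thresholds $r\,d(v)p_e$ (respectively, with thresholds summing to at most $\varepsilon$). Then TallyPush with the same shares and parameter $r$ (respectively, TollPush with parameter $\varepsilon$) makes $O(J+1)$ accesses.

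Our access counts thus inherit both average-case bounds of [1], up to an additive constant. They can also be smaller by an unbounded factor, even when all weights are equal.

**Theorem 4.**

(a) If all weighted degrees are at least $d_{\min}$, then $C(r)\le2/(r\,d_{\min})^2$ for all sources, shares and $\alpha$. Hence TallyPush reaches residual error $r$ with $O(1+(r\,d_{\min})^{-2})$ accesses.

(b) On the complete graph with weights $1/(n-1)$ and any positive shares, EdgePush opens at least $(1-r/\beta)(n-1)$ edges on average over the sources.

One family of graphs shows that both part (a) and the bound of [1] are tight.

**Theorem 5.** Let $\alpha\le1/2$ and $h=\lfloor1/(75r)\rfloor$, and let $k$ be even with $2\le k\le h/2$. There is a graph with minimum degree $1+\alpha$ and $\Phi=\Theta(1+k\alpha)$, and a source holding at least $2/5$ of its volume, such that
$$\mathrm{OPT}_{\rm add}(r)\ge kh/4 .$$
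This holds even if inputs are promised to carry square-root shares and labels also show the weights.

Taking $k$ as large as possible gives $\Omega(1/r^2)$ for $r\le1/300$. Alternatively, let $\kappa\ge1$ and $r\le\alpha/(600\kappa)$, and take an even $k\in[\kappa/\alpha,2\kappa/\alpha]$. Then $\Phi=\Theta(\kappa)$, and every always-correct algorithm has expected cost $\Omega(\Phi/(\alpha r))$ for a degree-distributed source.

### 5.5 The Choice of Shares

Theorem 1 is relative to the given shares. One choice serves nearly as well as all weight-monotone choices at once. Let $\mathrm{rank}(\langle u,v\rangle)$ be the number of edges at $v$ of weight at least $A_{uv}$. Put $H=1+\ln n$ and $p^*_e=1/(H\,\mathrm{rank}(e))$.

**Lemma 5.** The numbers $p^*_e$ are shares. Let $p$ be any shares that, at each head, are a nondecreasing function of the weight. Then $C_{p^*}(Hr)\le C_p(r)$ for every source, where the subscript indicates the shares used.

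## 6 Conclusion

Thresholds that grow with a node's own work make edge push instance-optimal for the residual guarantee, and a uniform toll does the same for $\ell_1$-error. Both statements concern accesses by always-correct algorithms, up to constant factors in cost and tolerance. Our running times carry a further factor $\tilde O(1/\alpha)$, and we leave open whether the methods of [4, 5, 6] can reduce it. We have not evaluated the algorithms experimentally.

## A Proofs

### A.1 Proof of Lemma 1

(a) The iterates $T_r^i(y)$ decrease and converge to $z_r$. Residual error $r$ gives $b+\beta Wy-\alpha r\le y$ and $y\ge0$, so $T_r(y)\le y$.

(b) By (1), $T_r(x)=(x-\alpha r)_+\le x$. Hence $z_r\le x$, and $z_r=T_r(z_r)\le T_r(x)$.

(c) Each $v\in S_r$ satisfies
$$d(v)z_r(v)=\alpha\mathbf e_s(v)+\beta\sum_uA_{uv}z_r(u)-\alpha r\,d(v).$$
Put $Z=\sum_vd(v)z_r(v)$ and sum over $S_r$. This gives
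$$Z\le\alpha+\beta Z-\beta\sum_{u\in S_r,\,v\notin S_r}A_{uv}z_r(u)-\alpha r\,\mathrm{vol}(S_r).$$
Use $\beta Z\le Z$ and divide by $\alpha$. ∎

### A.2 Proof of Lemma 2

The set $F$ only grows, so induction gives
$$0=y_0\le y_1\le\cdots\le z_r\le x.\tag{7}$$
Consider round $i$ once no edge is eligible, and fix a head $v$. Each active node has at most one edge into $v$. By (4) and (5),
$$\sum_{e=\langle u,v\rangle\notin F}\beta w_ey_i(u)\le\alpha r\Big(\sum_{e\text{ into }v}2a_e+\sum_{u\text{ active}}\frac{2k_u}N\Big)\le6\alpha r .$$
The update loses at most a further $\alpha r$. So $\ell_i=b+\beta Wy_i-y_{i+1}$ satisfies $0\le\ell_i\le7\alpha r$.

By (1), $x-y_{i+1}=\beta W(x-y_i)+\ell_i$. Hence $x-y_i\le\beta^i/d(s)+7r$, and in particular $x-y_{L_0}\le8r$. With (7), this gives $0\le y_{L_0+L}-y_{L_0}\le8r$.

Now average the identity $b+\beta Wy_i-y_i=\ell_i+y_{i+1}-y_i$ over the last $L$ rounds:
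$$b+\beta W\bar y-\bar y=\frac1L\sum_{i=L_0}^{L_0+L-1}\ell_i+\frac{y_{L_0+L}-y_{L_0}}L .$$
The right side lies between $0$ and $7\alpha r+8r/L\le8\alpha r$. ∎

### A.3 Proof of Lemma 3

If no node becomes active, then $N=0$ and the only access is the visit to $s$. Otherwise $s$ is active. The tally sum never decreases; let $N$ denote its final value.

Let $F^*$ be a smallest sufficient set. Let $j_u^*$ be the number of its edges with tail $u$, and let $\sigma_u^*$ be the term of $u$ in Definition 3. Let $j_u$ be the number of edges that the algorithm opens from $u$.

Suppose $j_u>j_u^*$. Among the last $j_u^*+1$ edges opened from $u$, some edge $e$ is outside $F^*$. Just before $e$ was opened, say in round $i$, the tally of $u$ was at least $j_u-j_u^*$. By (5) and (7),
$$\sigma_u^*\ge\sigma_e(z_r)\ge\sigma_e(y_i)>2(j_u-j_u^*)/N .$$
Thus $j_u\le j_u^*+N\sigma_u^*/2$, which also holds trivially when $j_u\le j_u^*$. Summing over $u$ gives $|F|\le|F^*|+N/2$.

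All active nodes lie in $S_r$ by (7). Therefore $N\le|S_r|+|F|\le C(r)+N/2$, so $N\le2C(r)$. Each active node is visited once and written at most once, so the cost is at most $2N$. ∎

### A.4 Proof of Lemma 4

Fix a sound run of cost $c$ with output $Dy$. Put $\rho=r$ in the residual case and $\rho=2r/\alpha$ in the additive case. Write $z=z_\rho$ and $S=S_\rho$, and compute scores with parameter $\rho$.

The output is nonzero throughout $S$. In the residual case this follows from Lemma 1(a). In the additive case, Lemma 1(b) gives $x>2r$ on $S$.

Let $F_0$ contain both directions of every opened edge. Form $F$ from $F_0$ as follows: if a node of $S$ has exactly one outgoing edge outside $F_0$, add that edge. Then
$$|S|+|F|\le2|S|+|F_0|\le2c .$$
It remains to prove that $F$ is sufficient for $\rho$.

**Step 1: rewiring.** Call a nonempty set $M$ of directed edges *mergeable* if it avoids $F$, its tails are distinct nodes of $S$, and $\sum_{e\in M}a_e\le1$. Given such a set, we build another input consistent with the run.

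Delete all unopened edges, keeping their positions in the adjacency lists. Give each position $e\notin F_0$ a positive weight $A'_e$, so that all degrees are preserved and $A'_e=\eta w_e$ for $e\in M$. This is possible for small $\eta>0$, because each tail of $M$ has a second unopened position, which can absorb the difference.

Join the positions in $M$ to one new node $t$. Join every other unopened position $e$ to its own new node $t_e$. Where needed, add an edge to a new leaf so that $d(t)=\eta$ and $d(t_e)=A'_e/w_e$. This is possible because $\sum_{e\in M}w_e\le1$ and $w_e\le1$. Use new names that do not occur in the run.

Old positions keep their shares, and edges leaving new nodes get share 0. Condition (3) holds at $t$ because $\sum_{e\in M}p_e\le1$, and it holds at all other nodes by construction. The graph is simple. Old degrees, old labels and opened edges are unchanged, and no edge has been added between old nodes. So the new input is consistent with the run, and the output is zero on all new nodes.

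**Step 2: the error at $t$.** We claim that every mergeable set satisfies
$$\sum_{e\in M}g_e\le1,\qquad\text{where }g_e=\frac{\beta w_ez(u)}{\alpha\rho}\text{ for }e=\langle u,v\rangle.\tag{8}$$
In the sums below, $u$ denotes the tail of $e$.

In the residual case, the guarantee at $t$ reads $\beta\sum_{e\in M}w_ey(u)\le\alpha r$. Since $y\ge z$, (8) follows.

In the additive case, let $x'$ solve (1) on the new input. The same output is accurate for both inputs, so $x'(t)\le r$. For the same reason, and by Lemma 1(b), $x'(u)\ge(x(u)-2r)_+\ge z(u)$ at old nodes. Hence
$$\beta\sum_{e\in M}w_ez(u)\le x'(t)\le r\le\alpha\rho .$$

**Step 3: sufficiency.** From each node that has an outgoing edge outside $F$ with positive score at $z$, select one such edge of largest score. Call the resulting set $M_0$. Its tails lie in $S$, and $g_e>2a_e$ for each $e\in M_0$.

Suppose $\sum_{e\in M_0}a_e>1$. Then some $M\subseteq M_0$ has $\frac12\le\sum_{e\in M}a_e\le1$: take a single edge with $a_e\ge\frac12$ if there is one, and otherwise add edges until the sum first reaches $\frac12$. This set is mergeable and has $\sum_{e\in M}g_e>1$, contradicting (8).

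So $M_0$ is empty or mergeable. In either case $\sum_{e\in M_0}\sigma_e(z)\le\sum_{e\in M_0}g_e\le1$, and $F$ is sufficient. ∎

### A.5 Proof of Theorem 2

Let $k=\lfloor r/(3\alpha)\rfloor\ge1$, and set all shares to zero. The graph $G_0$ has an edge $ss'$ of weight 1 and an edge $sv$ of weight $\alpha$. It also has $k$ paths $v\,v_i\,u_i$ whose edges have weight $1/k$. The graph $G_j$ additionally joins $u_j$ to a leaf $u_j'$ with weight $1/\alpha$. We call $\{v_j,u_j,u_j'\}$ *branch $j$*.

**A short sound run on $G_j$.** Visit $s,s',v,v_j,u_j$, and open the four edges among them. Consider any consistent input, and let $B$ be its set of nodes other than $s$ and $s'$. Only $v$ has a neighbor outside $B$. By (1), $\mu=x(v)$ is therefore the maximum of $x$ on $B$.

Since $x(u_j)\le1/d(u_j)\le\alpha$, we have $x(v_j)\le(\mu+\alpha)/2$. Equation (1) at $v$, with $x(s)\le1$, gives
$$(1+\alpha)\mu\le\alpha+\Big(1-\frac1k\Big)\mu+\frac{\mu+\alpha}{2k}.$$
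Hence $\mu\le(2k+1)\alpha\le r$.

Solve the equations (1) at $s$ and $s'$ with $x(v)$ replaced by 0. Use these two values as $y(s)$ and $y(s')$, and put $y=0$ elsewhere. The normalized error is at most $\mu$ at every node. So $\mathrm{OPT}_{\rm add}(r)=O(1)$ on $G_j$.

**The value on $G_0$.** Multiply (1) by the degrees and sum over $B$. This gives
$$\beta x(s)=\sum_{u\in B}d(u)x(u)+\beta x(v).$$
Here $\mathrm{vol}(B)=4+\alpha$, and $x(v)$ is again the maximum on $B$. So the right side is at most $5x(v)$. Since $x(s)\ge1/(6+2\alpha)\ge1/7$, we obtain $x(v)\ge1/70$.

**The search.** The values of $x(v)$ on $G_0$ and $G_j$ differ by more than $2/300$. A query with no argument in branch $j$ has the same answer on both graphs. Every sound run on $G_0$ must therefore query every branch.

Fix the algorithm's random choices. A query has at most two node arguments, so for a uniformly random $j$, the first query to branch $j$ occurs at expected time at least $k/4$. Until then, the runs on $G_0$ and $G_j$ coincide. Averaging over the random choices gives some $j$ with expected cost at least $k/4$ on $G_j$. ∎

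### A.6 Proof of Theorem 3

**Error.** The map $U_\theta$ is monotone and is a $\beta$-contraction in $\ell_1$. Its iterates from 0 increase to a fixed point $q_\theta\le\pi/\alpha$. Any returned vector is thus an underestimate of $\pi$, and its error is $1-\alpha\|q\|_1\le3\varepsilon$.

**Cost.** Let $\Lambda_\theta=\sum_e\min(f_e(q_\theta),\theta)$. Summing the fixed-point equation gives $\alpha\|q_\theta\|_1=1-\Lambda_\theta$.

Let $F^*$ attain $K=K(\varepsilon)$. Let $P_*$ be $AD^{-1}$ restricted to transitions in $F^*$, and let $\nu(v)$ count the edges of $F^*$ into $v$. Then
$$(I-\beta P_*)q_\theta\ge\mathbf e_s-\theta\nu .$$
Entry $u$ of the row vector $\alpha\mathbf1^\top(I-\beta P_*)^{-1}$ is the probability that the walk from $u$ stops without leaving $F^*$. These entries lie in $[0,1]$, and the entry at $s$ is at least $1-\varepsilon$. Multiplying by this vector gives $\alpha\|q_\theta\|_1\ge1-\varepsilon-\theta K$, that is,
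$$\Lambda_\theta\le\varepsilon+\theta K.\tag{9}$$

By contraction, the computed vector satisfies $\alpha\|q_\theta-q\|_1\le\varepsilon$. So the stopping test succeeds once $\theta K\le\varepsilon$, and the last toll used satisfies $\varepsilon/\theta\le\max(1,2K)$.

The fixed point grows as the toll decreases. Hence every edge ever opened has $f_e(q_\theta)>\theta$ for the last toll $\theta$, and contributes $\theta$ to $\Lambda_\theta$. By (9), at most $K+\varepsilon/\theta\le3K+1$ edges are opened. At most $3K+2$ nodes are visited, and at most that many entries are written. The total is at most $9K+5$.

There are $O(\log(K+2))$ tolls, and each application of $U_\theta$ takes $O((K+1)\log n)$ time. This gives the time bound.

**Lower bound.** Take a sound run of cost $c$, and let $F_0$ contain both directions of its opened edges. Delete every unopened edge. Join each of its two positions, with the same weight, to a separate new node. Join each such node to a new leaf by an edge of weight $B$. With unused names and zero shares, this input is consistent with the run.

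The walk reaches a new node with probability $\mathrm{esc}(F_0)$. The probability that it then returns to an old node tends to 0 as $B\to\infty$. The output is zero on new nodes, so $\mathrm{esc}(F_0)\le\varepsilon$ and $|F_0|\ge K$. Since $\varepsilon<1$, the run also writes an entry. Therefore $c\ge K/2+1$, and $9K+5\le18c$. ∎

### A.7 Proof of Corollary 1

View EdgePush as a run that visits the nodes with positive income, opens the pushed edges and writes its output. This costs at most $3J+2$.

On any consistent input, the same pushes leave all residues nonnegative. In the residual case, residues and thresholds of opened edges are unchanged. On an unopened edge with a visited tail, the condition $R_{uv}\le r\,d(v)p_e$ reads $\beta w_eq(u)/d(u)\le rp_e$, which involves only revealed data. Edges with unvisited tails have zero residue. So the run is sound by (2).

In the $\ell_1$ case, the output has mass at least $1-\varepsilon$. By (2), it underestimates PPR on every consistent input, so this run is also sound. Now apply Lemmas 3 and 4, or Theorem 3. ∎

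### A.8 Proof of Theorem 4

(a) Write $S=S_r$ and $\tau=r\,d_{\min}$. If $S$ is empty, then $C(r)=0$, so assume otherwise. By Lemma 1(c), $|S|\le1/\tau$. By the same inequality, the numbers $\phi_e=\beta A_{uv}z_r(u)/\alpha$ sum to at most 1 over the edges $e=\langle u,v\rangle$ leaving $S$.

Let $F$ contain all directed edges inside $S$, and the edges leaving $S$ with $\phi_e>\tau/|S|$. There are at most $|S|/\tau$ of the latter. Every other edge with its tail in $S$ has score at most $\phi_e/\tau\le1/|S|$. Thus $F$ is sufficient, and
$$C(r)\le|S|+|S|(|S|-1)+|S|/\tau\le2/\tau^2 .$$

(b) When $u$ is the source, $\langle u,v\rangle$ is pushed unless $p_{\langle u,v\rangle}>\beta/(r(n-1))$. By (3), at most $r(n-1)/\beta$ edges into each $v$ have so large a share. Sum over $v$ and divide by $n$. ∎

### A.9 Proof of Theorem 5

Join a hub $s$ to $h$ *rim nodes* by edges of weight 1. On the rim nodes, place a $k$-regular circulant graph whose edges have weight $\alpha/k$. Use square-root shares.

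The total volume is $h(2+\alpha)$, so the hub holds at least $2/5$ of it. Also,
$$\Phi=\frac1{2+\alpha}\Big(1+\frac{(1+\sqrt{k\alpha})^2}{1+\alpha}\Big)=\Theta(1+k\alpha).$$
Every rim node $u$ satisfies
$$x(u)\ge\frac{\beta\,x(s)}{1+\alpha}\ge\frac2{15h}\ge10r .$$

Suppose a sound run leaves an unopened rim edge at each of $k$ distinct rim nodes. Choose one such list position at each of them, and delete all unopened rim edges. Join the chosen positions to a new node $t$, and join $t$ to a new leaf by an edge of weight 1. Join every other freed position to its own new node, and add leaves so that this node has the same incident weights as a rim node.

Every old position keeps its weight, and its head has the same multiset of incident weights as before. So the new graph, with square-root shares and unused names, is consistent with the run even if labels show weights.

Let $x'$ solve (1) on the new graph. Soundness gives $x'(u)\ge8r$ on the rim and $x'(t)\le r$. The leaf at $t$ has value $\beta x'(t)$, so (1) at $t$ gives
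$$(1+\alpha-\beta^2)\,x'(t)\ge8\alpha\beta r .$$
Since $1+\alpha-\beta^2\le3\alpha$ and $\beta\ge1/2$, we obtain $x'(t)\ge4r/3$, a contradiction.

Hence more than $h-k\ge h/2$ rim nodes have all their rim edges opened. The run therefore opens at least $kh/4$ edges. ∎

### A.10 Proof of Lemma 5

The $i$-th heaviest edge at a head has rank at least $i$, so $p^*$ satisfies (3).

Monotonicity and (3) give $p_e\le1/\mathrm{rank}(e)=Hp_e^*$. Hence $\max(w_e,p_e)\le H\max(w_e,p_e^*)$. Lemma 1(a) gives $z_{Hr}\le z_r$, and so $S_{Hr}\subseteq S_r$.

By (4), the score of an edge at $z_{Hr}$, with shares $p^*$ and parameter $Hr$, is at most $1/H$ times its score at $z_r$ with shares $p$ and parameter $r$. Every set sufficient for $(p,r)$ is therefore sufficient for $(p^*,Hr)$. ∎
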